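# Realizing polynomial eigenvalue problems by nonlinearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating an $m\times m$ equation from a linear two-parameter eigenvalue problem leaves nonlinear eigenvalue problems $(A_1+\lambda A_2+g_i(\lambda)A_3)x=0$, one for each branch $g_i$ of an algebraic function. Every quadratic eigenvalue problem has this form, but a general matrix polynomial of higher degree has too many terms. We ask whether it is nevertheless equivalent to such a problem.

Let $P$ be a regular $n\times n$ matrix polynomial of degree $m\ge3$ whose largest geometric multiplicity $r$ satisfies $r=1$ or $r<n/(2m-3)$. We prove that, on any given disk, $P$ is analytically equivalent to a single nonlinearization of a two-parameter problem with matrix sizes $n$ and $m$. This problem is real if $P$ is real, and its operator determinants form a strong linearization of $P$. For fixed $m$ and large $n$, the bound on $r$ is optimal within a factor of two.

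The proof rests on an inverse theorem for all branches at once. For $n\ge m$, the $nm$ eigenvalues can be placed freely, with $d_i$ of them on the $i$th branch, if $d_1+\dots+d_k\ge k(n+m-k)$ for all $k$. For nonincreasing $d_i$ whose nonzero terms are distinct, this condition is also necessary. Finally, for $n\ge m\ge9$ and generic $P$, every realization of these sizes that covers the whole spectrum has singularities that no change of variable meromorphic in the plane can remove.

## 1. Introduction

We study an inverse question for the *two-parameter eigenvalue problem*

$$
\begin{aligned}
0&=A(\lambda,\mu)x:=(A_1+\lambda A_2+\mu A_3)x,\\
0&=B(\lambda,\mu)y:=(B_1+\lambda B_2+\mu B_3)y,
\end{aligned}
\tag{1.1}
$$

where $x$ and $y$ are nonzero, $A_j\in\mathbb F^{n\times n}$, $B_j\in\mathbb F^{m\times m}$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We call $(n,m)$ the *size* of the problem. Ringh and Jarlebring [14] solve the second equation for $\mu=g(\lambda)$ and insert the result into the first. This gives the *nonlinearization*

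$$
M(\lambda)x:=(A_1+\lambda A_2+g(\lambda)A_3)x=0,
\tag{1.2}
$$

a nonlinear eigenvalue problem (NEP). In general there are $m$ choices of $g$, and the $nm$ eigenvalues of (1.1) are shared among the resulting NEPs.

With $m=2$ one can arrange $g(\lambda)=\lambda^2$, so every quadratic eigenvalue problem is a nonlinearization. It is remarked in [14, Section 2.2] that a general matrix polynomial $P$ of higher degree appears to lie outside this class. Indeed, $P=M$ implies $P''=g''A_3$, so all coefficients of $P$ of degree two or more are multiples of one matrix. This argument does not exclude an equivalence

$$
A_1+\lambda A_2+g(\lambda)A_3=E(\lambda)P(\lambda)F(\lambda),
\tag{1.3}
$$

with $E$ and $F$ analytic and invertible, which preserves the eigenvalues and their Jordan structure.

Our question is whether (1.3) can hold on an arbitrarily large disk when $P$ has size $n$ and degree $m$, and (1.1) has size $(n,m)$. If the leading coefficient of $P$ is nonsingular, Bézout's theorem shows that no smaller $B$-equation can work. It also shows that one function $g$ must then carry all $nm$ eigenvalues of (1.1), at prescribed positions.

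The idea of our solution is to start from a diagonal $B$-equation, whose curve $\det B=0$ consists of $m$ lines that cross outside the disk. We open each crossing into a small neck. The sizes of the necks are independent parameters, and we choose them so that functions with prescribed zeros on the separate lines join into one function on the new curve. This function becomes $\det A$.

The contributions are the following.

- For $n\ge m$, the eigenvalues of all $m$ NEPs can be prescribed simultaneously if their numbers satisfy a dominance condition. The condition is necessary when the nonzero numbers are distinct (Section 3).
- The equivalence (1.3) holds for every regular $P$ of degree $m\ge3$ whose geometric multiplicities are all one, or all less than $n/(2m-3)$ (Section 4).
- For fixed $m\ge3$ and large $n$, it can fail for multiplicities $n/(m-1)+O(1)$. For $n\ge m\ge 8$ and generic $P$, the function $g$ must have branch points (Section 5).

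The closest earlier result is Shustin's solution of the inverse Bézout problem [15]: every real or complex polynomial of degree $nm$ is the resultant of two bivariate polynomials of degrees $n$ and $m$. Combined with determinantal representations of plane curves [4, 6], it shows that the $\lambda$-components of the eigenvalues of (1.1) can be prescribed. It does not say which function $g$ carries an eigenvalue, nor what the Jordan structure is, and (1.3) requires control of both. Proposition 3.1 below strengthens that theorem by prescribing each of the $m$ local factors of the resultant.

Košir [11] studies the recovery of a multiparameter system from commuting matrices, where all components of the eigenvalues are given. Matrix polynomials with prescribed eigenstructure, and with no restriction on the number of terms, are constructed in [5]. Determinantal representations are used in [13] to convert bivariate polynomial systems into the form (1.1).

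We also need the *operator determinants* of Atkinson [2],

$$
\Delta_0=B_2\otimes A_3-B_3\otimes A_2,\qquad \Delta_1=B_3\otimes A_1-B_1\otimes A_3 .
$$

In the quadratic example of [14], the pencil $\Delta_1-\lambda\Delta_0$ is a companion-type linearization. Recall that a regular pencil of size $nm$ is a *strong linearization* of a regular $P$ exactly when the two have the same finite and infinite elementary divisors; see [12] for background.

## 2. Equivalence and plane curves

### 2.1. Branches and equivalence

Throughout, $\Omega=\{|\lambda|\le R\}$ with $R>0$, and "analytic on $\Omega$" means analytic in a neighborhood of $\Omega$. A *branch* of a polynomial $q(\lambda,\mu)$ on $\Omega$ is an analytic function $g$ such that $g(\lambda)$ is a simple root of $q(\lambda,\cdot)$ for every $\lambda\in\Omega$. Distinct branches therefore differ at every point. The branches of (1.1) are those of $\det B$, and we write $M_i(\lambda)=A(\lambda,g_i(\lambda))$.

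We write $M\sim P$ if $M=EPF$ with $E$ and $F$ analytic and invertible on $\Omega$. For scalar functions, this means that they have the same zeros with the same multiplicities. The analytic functions on $\Omega$ form a principal ideal domain, so Smith forms exist. Hence two regular matrix functions of the same size are equivalent if and only if they have the same partial multiplicities at every point of $\Omega$.

**Lemma 2.1 (Splitting of the operator determinants).** *If (1.1) has $m$ distinct branches on $\Omega$, then $\Delta_1-\lambda\Delta_0\sim\operatorname{diag}(M_1,\dots,M_m)$.*

*Proof.* The polynomial $\det B$ has degree $m$ in $\mu$, so $B_3$ is nonsingular. The Smith form of $B(\lambda,g_i(\lambda))$ provides an analytic null vector $y_i(\lambda)$ without zeros. The matrix $Y=[y_1,\dots,y_m]$ is invertible, because its columns belong to distinct eigenvalues. From

$$
\Delta_1-\lambda\Delta_0=B_3\otimes(A_1+\lambda A_2)-(B_1+\lambda B_2)\otimes A_3
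\tag{2.1}
$$

we obtain $(\Delta_1-\lambda\Delta_0)(Y\otimes I)=(B_3Y\otimes I)\operatorname{diag}(M_1,\dots,M_m)$. ∎

**Example 2.2.** The cubic $P=\operatorname{diag}(\lambda^3,\lambda^3+2\lambda^2+1)$ is not of the form (1.2). Take

$$
A=\begin{bmatrix}\mu&2\lambda\\ \lambda&\mu-\lambda+2\end{bmatrix},\qquad
B=\begin{bmatrix}\mu&0&-\lambda-1\\-\lambda&1&0\\0&-\lambda&1\end{bmatrix}.
$$

Then $g=\lambda^3+\lambda^2$ and $\det M=\lambda^6+2\lambda^5+\lambda^3=\det P$. The entries of $M$ have no common zero, and neither do those of $P$, so $M\sim P$. Section 5.2 shows that a polynomial $g$ does not suffice in general.

### 2.2. From curves to matrices

The curve of a polynomial always means its projective closure. We use the following result [4, Proposition 1.11]. A coherent sheaf $\mathcal G$ on $\mathbb P^2_{\mathbb F}$ of pure dimension one, with $H^0(\mathcal G)=H^1(\mathcal G)=0$, is the cokernel of a square matrix of linear forms. The next lemma is a standard consequence.

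**Lemma 2.3 (Determinantal representation).** *Let $p\in\mathbb F[\lambda,\mu]$ have degree $n$ and be irreducible over $\mathbb C$. If $\mathbb F=\mathbb R$, assume that its curve has a smooth real point. Let $\mathcal J\subset\mathcal O_{\mathbb P^2}$ be the ideal sheaf of a finite subscheme of the curve, defined over $\mathbb F$. Then there is an $n\times n$ pencil $A(\lambda,\mu)$ over $\mathbb F$ with $\det A=p$ whose cokernel is locally isomorphic to $\mathcal J/(p)$. If the subscheme is empty, $A$ has corank at most one everywhere.*

*Proof.* Let $\mathcal G$ be a twist of $\mathcal J/(p)$ with $H^1(\mathcal G)=0$. It is torsion-free of rank one on the curve, and the curve has infinitely many smooth $\mathbb F$-points.

If $\mathcal G$ has a nonzero section, choose such a point where the section does not vanish. Replace $\mathcal G$ by the subsheaf of sections vanishing there. This lowers $\dim H^0$ by one, keeps $H^1=0$, and preserves the local isomorphism type.

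After finitely many steps the quoted result applies. Since the cokernel has rank one on the curve, the determinant is a nonzero constant times $p$, and we rescale a row. For the empty subscheme the cokernel is locally cyclic, which gives the last statement. ∎

## 3. Prescribing the eigenvalues of every branch

Let $n\ge m\ge1$, and let $d_1\ge\dots\ge d_m\ge0$ be integers with sum $nm$. We want the $i$th NEP to have $d_i$ given eigenvalues. The relevant condition is

$$
d_1+\dots+d_k\ \ge\ k(n+m-k),\qquad k=1,\dots,m.
\tag{3.1}
$$

It says that $d=(d_1,\dots,d_m)$ dominates the partition $(n+m-1,\,n+m-3,\,\dots,\,n-m+1)$. Since $nm-k(n+m-k)=(n-k)(m-k)$, it holds for $d=(nm,0,\dots,0)$.

### 3.1. Construction of the curves

Smoothing a union of lines goes back to Severi. Matching powers of the neck parameters with scaling factors on the components is familiar from admissible covers [9] and twisted differentials [3]. We carry out the argument explicitly and use no results from these theories.

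**Proposition 3.1 (Curves with prescribed intersections).** *Assume (3.1). Let $f_1,\dots,f_m\in\mathbb F[\lambda]$ be monic of degrees $d_1,\dots,d_m$, with all zeros in $\Omega$. Then there are $p,q\in\mathbb F[\lambda,\mu]$ of degrees $n$ and $m$, with smooth curves, such that*

1. *$q$ has $m$ distinct branches $g_i$ on $\Omega$, and $p(\lambda,g_i(\lambda))\sim f_i$ for all $i$;*
2. *$p$ has a branch $h$ on $\Omega$, and $q(\lambda,h(\lambda))\sim f_1$.*

*If $\mathbb F=\mathbb R$, these branches are real for real $\lambda$.*

*Proof.* By scaling $\lambda$ we may assume $R=1$. The index $e=(i,j)$ runs over pairs $1\le i<j\le m$, and $k\in e$ means $k\in\{i,j\}$.

Let $\delta_k\ge0$ be the difference of the two sides of (3.1), so that $\delta_0=\delta_m=0$. Define positive integers by $w_{(k,k+1)}=1+\delta_k$, and $w_e=1$ for all other pairs. Since $\delta_i-\delta_{i-1}=d_i-(n+m+1-2i)$, we have

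$$
d_i-\sum_{j>i}w_{(i,j)}+\sum_{j<i}w_{(j,i)}=n .
\tag{3.2}
$$

*Step 1: Sheets and necks.* Let $\ell_i(\lambda)=2^i\lambda-4^i$. For $e=(i,j)$,

$$
\ell_i-\ell_j=\beta_e(\lambda-\nu_e),\qquad \beta_e=2^i-2^j,\qquad \nu_e=2^i+2^j .
$$

The $\nu_e$ are distinct even integers, all at least $6$. For a vector $t=(t_e)$, put

$$
q_t=\prod_{k=1}^m(\mu-\ell_k)+\sum_e t_e\Pi_e,\qquad \Pi_e=\prod_{k\notin e}(\mu-\ell_k).
$$

We fix a sufficiently small $\rho\in(0,1/4)$, and then take $t$ sufficiently small.

On the domain $S_i=\{\lambda:|\lambda-\nu_e|>\rho/2\text{ for all }e\ni i\}$, we have $|\ell_i-\ell_k|>\rho$ for $k\ne i$. On the circle $|\mu-\ell_i|=\rho/2$, it follows that $|q_t/q_0-1|\le4\rho^{-2}\sum|t_e|<1$. By Rouché's theorem, $q_t(\lambda,\cdot)$ has exactly one root $g_i$ inside this circle. It is simple and analytic in $(\lambda,t)$. We call its graph over $S_i$ the $i$th *sheet*. Note that $\Omega\subset S_i$.

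Fix $e=(i,j)$. On $|\lambda-\nu_e|<1$, the roots $g_k$ with $k\notin e$ are analytic. Hence

$$
q_t=\widetilde\Pi_e\,\big((\mu-\kappa)^2-D\big),\qquad \widetilde\Pi_e=\prod_{k\notin e}(\mu-g_k),
$$

with $\kappa$ and $D$ analytic in $(\lambda,t)$. At $t=0$ we have $D=\beta_e^2(\lambda-\nu_e)^2/4$. Factoring out the two zeros of $D$ gives

$$
D=\omega^2\big((\lambda-\tilde\nu_e)^2-4\theta_e\big).
$$

Here $\omega(\lambda,t)$ is analytic without zeros, and $\tilde\nu_e(t)$ and $\theta_e(t)$ are analytic. Their values at $t=0$ are $\beta_e/2$, $\nu_e$ and $0$. Define coordinates $u,v$ by $u+v=\lambda-\tilde\nu_e$ and $u-v=(\mu-\kappa)/\omega$. Then

$$
q_t=-4\omega^2\,\widetilde\Pi_e\,(uv-\theta_e).
\tag{3.3}
$$

For small $\rho$ and $t$, the factor $\widetilde\Pi_e$ has no zeros in the bidisk $|u|,|v|<2\rho$.

The *neck* $e$ is the part of $uv=\theta_e$ above $|\lambda-\nu_e|<\rho$. It lies in this bidisk. Above the annulus $\rho/2<|\lambda-\nu_e|<\rho$ it has two components. One belongs to sheet $i$, and there $u$ is close to $\lambda-\nu_e$. The other belongs to sheet $j$, and there $v$ is close to $\lambda-\nu_e$. The sheets and necks cover the affine curve $q_t=0$, and these are their only overlaps.

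Evaluate (3.3) at the crossing point of the lines $i$ and $j$. There $q_t=t_e\Pi_e$, $\Pi_e\neq0$, and $u,v=O(\|t\|)$. Therefore

$$
\theta_e=t_e/\beta_e^2+O(\|t\|^2).
\tag{3.4}
$$

If all $\theta_e$ are nonzero, the affine curve is smooth. The curve is also smooth at infinity, where it has $m$ distinct points.

*Step 2: A logarithmic differential.* On the curve, consider $\eta=N\,d\lambda/\partial_\mu q_t$, where

$$
N=\sum_{i=1}^m\ \sum_{f_i(\alpha)=0}\frac{1}{\lambda-\alpha}\prod_{k\ne i}\big(\mu-g_k(\alpha)\big)+\sum_e c_e\Pi_e .
$$

The zeros $\alpha$ are repeated according to multiplicity, and the constants $c_e$ are chosen below. On sheet $i$, write $\eta=\phi_i\,d\lambda$.

The product belonging to $(i,\alpha)$ equals $\partial_\mu q_t$ at $(\alpha,g_i(\alpha))$ and vanishes at the other points above $\alpha$. Hence $\phi_i-f_i'/f_i$ is analytic on $S_i$. As $\lambda\to\infty$ on a sheet, $N=O(|\lambda|^{m-2})$, while $\partial_\mu q_t$ has exact order $|\lambda|^{m-1}$. Thus $\phi_i=O(1/\lambda)$.

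We choose the $c_e$ so that

$$
\frac1{2\pi\mathrm i}\oint_{|\lambda-\nu_e|=3\rho/4}\phi_i\,d\lambda=-w_e\qquad\text{for all }e=(i,j).
\tag{3.5}
$$

This is a square linear system that depends analytically on $t$. At $t=0$, the restriction of $\Pi_{e'}/\partial_\mu q_0$ to line $i$ is $1/(\ell_i-\ell_k)$ if $e'$ consists of $i$ and $k$, and is zero if $i\notin e'$. The matrix of the system at $t=0$ is therefore $\operatorname{diag}(1/\beta_e)$. So the solution exists and is analytic near $t=0$.

On the neck $e$ we have $\partial_\mu q_t=2\omega\widetilde\Pi_e(u-v)$. We also have $d\lambda=(u-v)\,du/u$ where $u\neq0$, and $d\lambda=-(u-v)\,dv/v$ where $v\ne0$. Thus $\eta=\Phi\,du/u$ and $\eta=-\Phi\,dv/v$, respectively, where

$$
\Phi=\frac{N}{2\omega\widetilde\Pi_e}=\sum_{a,b\ge0}\Phi_{ab}(t)\,u^av^b
$$

is analytic in the bidisk. Put

$$
\Phi_0=\sum_a\Phi_{aa}\theta_e^a,\qquad \psi_e=\sum_{a\ne b}\frac{\Phi_{ab}}{a-b}\,u^av^b .
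$$

Termwise differentiation along $uv=\theta_e$ gives $\eta=\Phi_0\,du/u+d\psi_e$ and $\eta=-\Phi_0\,dv/v+d\psi_e$. By (3.5), $\Phi_0=-w_e$. Hence, also when $\theta_e=0$,

$$
\eta=-w_e\frac{du}{u}+d\psi_e\quad(u\ne0),\qquad
\eta=w_e\frac{dv}{v}+d\psi_e\quad(v\ne0).
\tag{3.6}
$$

In particular, the integral in (3.5) with $\phi_j$ in place of $\phi_i$ equals $+w_e$.

*Step 3: Functions on the sheets.* All periods of $\phi_i-f_i'/f_i$ on $S_i$ lie in $2\pi\mathrm i\,\mathbb Z$. Therefore

$$
G_i(\lambda)=f_i(\lambda)\exp\int_0^\lambda\Big(\phi_i-\frac{f_i'}{f_i}\Big)
$$

is single-valued on $S_i$ and analytic in $(\lambda,t)$. By the residue theorem and (3.2), $\phi_i=n/\lambda+O(\lambda^{-2})$. So $G_i=O(|\lambda|^n)$ at infinity.

By (3.6), on the two annuli of the neck $e=(i,j)$ we have

$$
G_i=a_e\,u^{-w_e}\exp\psi_e,\qquad G_j=b_e\,v^{w_e}\exp\psi_e,
\tag{3.7}
$$

with $a_e$ and $b_e$ independent of $\lambda$. Evaluating at $\lambda=\nu_e+3\rho/4$ shows that $a_e(t)$ and $b_e(t)$ are analytic and nonzero in a full neighborhood of $t=0$.

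*Step 4: Choice of the necks.* Choose analytic roots and put

$$
\tau_e(t)=\theta_e\,(b_e/a_e)^{1/w_e}.
$$

By (3.4), the map $t\mapsto\tau$ fixes the origin and has an invertible Jacobian there. For small $\varepsilon>0$, we can therefore solve

$$
\tau_e(t)=\varepsilon^{(j-i)/w_e}\qquad\text{for all }e=(i,j).
$$

Fix this $t$, and put $q=q_t$. All $\theta_e$ are nonzero, so the curve is smooth. Moreover $\varepsilon^{-i}a_e=\varepsilon^{-j}b_e\theta_e^{w_e}$, which means that

$$
\varepsilon^{-i}a_eu^{-w_e}=\varepsilon^{-j}b_ev^{w_e}
$$

on the whole neck. By (3.7), the functions $\varepsilon^{-i}G_i$ extend to one analytic function $G$ on the affine curve.

If $\mathbb F=\mathbb R$, every construction in Steps 1–3 commutes with complex conjugation. We then change the signs of $G_2,\dots,G_m$ successively, so that $b_e/a_e>0$ at $t=0$ for all $e=(k,k+1)$. All other $w_e$ equal one. Thus $t\mapsto\tau$ can be chosen real, the solution $t$ is real, and $G$ commutes with conjugation.

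*Step 5: $G$ is a polynomial.* For $\lambda$ different from the branch points $\tilde\nu_e\pm2\sqrt{\theta_e}$, let $\mu_1,\dots,\mu_m$ be the roots of $q(\lambda,\cdot)$. Put

$$
p_0(\lambda,\mu)=\sum_{k=1}^mG(\lambda,\mu_k)\prod_{l\ne k}\frac{\mu-\mu_l}{\mu_k-\mu_l}.
$$

The coefficient of $\mu^s$ is a single-valued analytic function of $\lambda$. At a branch point $\lambda_0$ only two roots meet, and their difference has exact order $|\lambda-\lambda_0|^{1/2}$. The coefficient is thus $O(|\lambda-\lambda_0|^{-1/2})$, and the singularity is removable. At infinity the coefficient is $O(|\lambda|^{n-s})$.

Hence $p_0\in\mathbb F[\lambda,\mu]$ has degree at most $n$, and $p_0(\lambda,g_i)=\varepsilon^{-i}G_i\sim f_i$.

*Step 6: The second curve.* Consider the linear system of curves of degree $n$ given by $p=aq+cp_0$, where $\deg a\le n-m$ and $c$ is a scalar. Its base locus is a finite subset of the smooth curve $q=0$. At each base point some member $aq$ is smooth. By Bertini's theorem, the smooth members form a nonempty Zariski open set.

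Choose a real $\mu_0>\max_\Omega|g_1|$. We can then take a smooth member $p$ over $\mathbb F$, with $c\neq0$, arbitrarily close to $(\mu-\mu_0)^{n-m}q$. It satisfies statement 1.

Since $g_1$ is a branch of $(\mu-\mu_0)^{n-m}q$, the polynomial $p$ has a branch $h$ close to $g_1$. The divided differences of $p$ and of $q$ between $\mu=g_1$ and $\mu=h$ are close to nonvanishing derivatives, so they have no zeros on $\Omega$. Therefore

$$
q(\lambda,h)\sim h-g_1\sim p(\lambda,g_1)\sim f_1 .\qquad∎
$$

### 3.2. The inverse problem

We call $d$ *assignable* if the following holds for all monic $f_i\in\mathbb F[\lambda]$ of degrees $d_i$ with zeros in $\Omega$: there is a problem of size $(n,m)$ over $\mathbb F$, with $m$ distinct branches on $\Omega$, such that

$$
M_i\sim\operatorname{diag}(f_i,1,\dots,1),\qquad i=1,\dots,m .
$$

The proof of necessity below compares a Jordan type with a Hilbert function. See [1] for such comparisons in graded complete intersections.

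**Theorem 3.2 (Branchwise inverse problem).** *Let $n\ge m$, and let $d_1\ge\dots\ge d_m\ge0$ have sum $nm$. If (3.1) holds, then $d$ is assignable. If the nonzero $d_i$ are distinct, then $d$ is assignable only if (3.1) holds.*

*Proof.* For sufficiency, apply Lemma 2.3 with the empty subscheme to the polynomials $p$ and $q$ of Proposition 3.1. Their curves are smooth, hence irreducible, and in the real case the branches supply real points. Each $M_i$ has corank at most one, and $\det M_i\sim f_i$. This determines its Smith form.

For necessity, take a realization of $f_i=\lambda^{d_i}$, and put $p=\det A$ and $q=\det B$. These polynomials are coprime. Their intersection multiplicities at the points $(0,g_i(0))$ add up to $nm$. By Bézout's theorem, $\deg p=n$ and there is no intersection at infinity.

The leading forms of $p$ and $q$ are thus coprime, and their ideal has the same Hilbert function as $(\lambda^n,\mu^m)$. Consequently, the polynomials of degree less than $s$ span a subspace of $\mathbb C[\lambda,\mu]/(p,q)$ of dimension at most

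$$
\#\{(a,b):0\le a<n,\ 0\le b<m,\ a+b<s\}.
$$

We claim that the $nm$ monomials $\lambda^a\mu^{i-1}$ with $0\le a<d_i$ are linearly independent modulo $(p,q)$. In a nontrivial relation, let $a$ be the smallest exponent of $\lambda$ that occurs, and let $l=\#\{i:d_i>a\}$. The coefficient of $\lambda^a$ is a nonzero polynomial in $\mu$ of degree less than $l$. Substituting $\mu=g_i(\lambda)$ shows that it vanishes at the distinct points $g_1(0),\dots,g_l(0)$, which is impossible.

Both families have $nm$ monomials. Comparing the numbers of those with degree at least $s$ gives, for $s\ge m-1$,

$$
\sum_{i=1}^m(d_i+i-1-s)_+\ \ge\ \sum_{i=1}^m(n+m-i-s)_+ .
\tag{3.8}
$$

Fix $k<m$. If $d_k<m-k$, then $\sum_{i>k}d_i\le(m-k)(n-k)$, which is (3.1). Otherwise put $s=d_k+k-1\ge m-1$. Since the nonzero $d_i$ decrease strictly, $d_i+i-1\ge s$ for $i\le k$, and $d_i+i-1\le s$ for $i>k$. Now (3.8) gives

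$$
\sum_{i\le k}d_i\ \ge\ \sum_{i\le k}(n+m+1-2i)=k(n+m-k).\qquad∎
$$

**Remark 3.3.** Even with repeated $d_i$, assignability requires $d_1\ge n+m-2$. To see this, take $f_1=\lambda^{d_1-1}(\lambda-R)$ and $f_i=\lambda^{d_i}$ for $i>1$. Then $\lambda^{d_1}$ vanishes on the intersection scheme of the two curves, except at one reduced point. By the Cayley–Bacharach theorem [7], no polynomial of degree at most $n+m-3$ does this. Thus, for $n\ge m\ge3$, the even distribution $(n,\dots,n)$ is not assignable, although the most uneven one is.

## 4. Nonlinearizations equivalent to matrix polynomials

We now place all eigenvalues on one branch. To obtain several Jordan blocks for one eigenvalue, we must also make the curve $\det A=0$ singular in a prescribed way. We do this by restricting repeatedly to the curve $\det B=0$, as in the Horace method [10].

**Theorem 4.1 (Realization).** *Let $P$ be a regular $n\times n$ matrix polynomial of degree $m\ge3$ over $\mathbb F$. Let $r$ be the largest geometric multiplicity of its finite and infinite eigenvalues, and assume that*

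$$
r=1\qquad\text{or}\qquad r<\frac{n}{2m-3}.
$$

*Then for every disk $\Omega$ there is a problem (1.1) of size $(n,m)$ over $\mathbb F$, with a branch $g$ on $\Omega$, such that*

$$
A_1+\lambda A_2+g(\lambda)A_3\ \sim\ P(\lambda)
$$

*and $\Delta_1-\lambda\Delta_0$ is a strong linearization of $P$.*

*Proof.* We first assume that the leading coefficient of $P$ is nonsingular. Enlarge $\Omega$ so that it contains all eigenvalues, and let $f$ be the monic multiple of $\det P$.

It suffices to show that $M$ and $\Delta_1-\lambda\Delta_0$ are regular and have the same partial multiplicities in $\Omega$ as $P$. These multiplicities add up to $nm$, so the pencil then has no other finite or infinite eigenvalue.

*The case $r=1$.* Here $P\sim\operatorname{diag}(f,1,\dots,1)$. If $n\ge m$, apply Theorem 3.2 to $(f,1,\dots,1)$, and then Lemma 2.1.

If $n<m$, apply Proposition 3.1 to $(f,1,\dots,1)$ with $n$ and $m$ interchanged. By Lemma 2.3, write $q=\det A$ and $p=\det B$, with coranks at most one. Statement 2 of the proposition gives $M\sim P$ for $g=h$. Interchanging the two equations changes $\Delta_1-\lambda\Delta_0$ only by a sign and a permutation similarity. So statement 1 and Lemma 2.1 give the claim about the pencil.

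*The case $2\le r<n/(2m-3)$.* Here $n>rm$. Apply Proposition 3.1 to $(f,1,\dots,1)$, and denote the resulting polynomials by $p_0$ and $q$. Let $C$ be the curve of $q$, and put $g=g_1$. Write $q=\det B$ by Lemma 2.3.

Let $\alpha$ be an eigenvalue, with partial multiplicities $k_1\ge\dots\ge k_r\ge0$. Put $s_j=s_j(\alpha)=k_{j+1}+\dots+k_r$. At $Q_\alpha=(\alpha,g(\alpha))$, the functions $z=\lambda-\alpha$ and $q$ are local coordinates. For $0\le j\le r$, define an ideal sheaf $\mathcal I_j$ on $\mathbb P^2$ by

$$
\mathcal I_{j,Q_\alpha}=\big(z^{s_j},\ z^{s_{j+1}}q,\ \dots,\ z^{s_r}q^{r-j}\big),
$$

and by $\mathcal I_j=\mathcal O$ away from the points $Q_\alpha$. These sheaves are defined over $\mathbb F$. They satisfy $\mathcal I_r=\mathcal O$ and $(\mathcal I_j:q)=\mathcal I_{j+1}$. For $0\le j<r$, we thus have exact sequences

$$
0\to\mathcal I_{j+1}\big(n-(j+1)m\big)\xrightarrow{\ q\ }\mathcal I_j(n-jm)\to\mathcal L_j\to0,
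\tag{4.1}
$$

where $\mathcal L_j=\mathcal O_C(n-jm)\big(-\sum_\alpha s_j(\alpha)Q_\alpha\big)$.

Since the $k_i$ are nonincreasing, $\sum_\alpha s_j(\alpha)\le(1-j/r)nm$. For $j\ge1$, this gives

$$
\deg\mathcal L_j\ \ge\ jm\Big(\frac nr-m\Big)\ >\ m(m-3).
$$

The last number is the degree of the canonical bundle of $C$, so $H^1(\mathcal L_j)=0$. Line bundles on $\mathbb P^2$ have no $H^1$. Descending induction in (4.1) therefore yields $H^1(\mathcal I_1(n-m))=0$.

The bundle $\mathcal L_0$ has degree zero, and $p_0|_C$ spans its sections. By (4.1) with $j=0$, this section lifts to $V=H^0(\mathcal I_0(n))$. The space $V$ also contains $q^ra$ for every $a$ of degree at most $n-rm$, and $n-rm\ge1$. So the linear system $V$ has a finite base locus and separates the points outside $C$.

By Bertini's theorems, a general $p\in V$ is an irreducible polynomial of degree $n$. Its restriction to $C$ is a nonzero multiple of $p_0|_C$. In the real case we choose such a $p$ real and close to $q^ra$, where $a$ is a product of $n-rm$ distinct real linear factors. Its curve then has a smooth real point.

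Apply Lemma 2.3 to $p$ and $\mathcal J=\mathcal I_1\supset\mathcal I_0$, and let $A$ be the resulting pencil. Then $\det M_1\sim f$, and $M_2,\dots,M_m$ are invertible on $\Omega$.

It remains to find the partial multiplicities of $M_1$ at $\alpha$. At $Q_\alpha$, the monomial ideal $\mathcal I_1$ has the generators $\chi_i=z^{s_i}q^{i-1}$, $i=1,\dots,r$. Its relations are generated by

$$
z^{k_i}\chi_i-q\chi_{i-1}=0,\qquad i=2,\dots,r .
$$

Since $p\in\mathcal I_0$, passing to $\mathcal I_1/(p)$ adds one relation of the form

$$
c_0z^{k_1}\chi_1+q\sum_{i=1}^r c_i\chi_i=0 .
$$

Here $c_0$ is a unit, because $p|_C$ vanishes to order exactly $s_0$ at $Q_\alpha$. The cokernel of $M_1$ at $\alpha$ is obtained by setting $q=0$ in these relations. They become

$$
\operatorname{diag}(c_0z^{k_1},z^{k_2},\dots,z^{k_r}).
$$

Hence $M_1\sim P$, and Lemma 2.1 gives the claim about the pencil.

*Singular leading coefficient.* Choose a real $\sigma>R$ that is not an eigenvalue, and put $\xi=1/(\lambda-\sigma)$. The polynomial $\widetilde P(\xi)=\xi^mP(\sigma+1/\xi)$ has the nonsingular leading coefficient $P(\sigma)$. It has the same partial multiplicities as $P$ at corresponding points.

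Realize $\widetilde P$ on a disk containing the image of $\Omega$, and define

$$
A(\lambda,\mu)=(\lambda-\sigma)\widetilde A_1+\widetilde A_2+\mu\widetilde A_3,
\qquad g(\lambda)=(\lambda-\sigma)\tilde g(\xi),
$$

with $B$ defined in the same way as $A$. Then $M(\lambda)=(\lambda-\sigma)\widetilde M(\xi)$. By (2.1), also $\Delta_1-\lambda\Delta_0=(\lambda-\sigma)(\widetilde\Delta_1-\xi\widetilde\Delta_0)$. Both conclusions follow. ∎

## 5. Limits of the realization

### 5.1. Large geometric multiplicities

Quadratic problems need no assumption on $r$. For every higher degree an assumption is needed, and for large $n$ the one in Theorem 4.1 is optimal within a factor of two.

**Theorem 5.1 (Multiplicity obstruction).** *For each $m\ge3$ there is a constant $c_m$ such that the following holds for all sufficiently large $n$. There is a monic diagonal $n\times n$ matrix polynomial of degree $m$, with*

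$$
r\le\frac{n}{m-1}+c_m,
$$

*that is not equivalent to any nonlinearization of a problem of size $(n,m)$ on a disk containing its eigenvalues.*

*Proof.* Put $K=m(m-1)$. Let $r_1,\dots,r_K$ be integers in $[1,n]$ with sum $nm$. List the numbers $k=1,\dots,K$ in order, repeating $k$ exactly $r_k$ times. Distribute them cyclically as roots of $n$ monic diagonal entries. This defines a $P$ of degree $m$ for which the eigenvalue $k$ has geometric multiplicity $r_k$.

Suppose that $M\sim P$. The graph of $g$ lies on an irreducible curve $C$ of degree at most $m$, and $p=\det A$ does not vanish identically on $C$. At $Q_k=(k,g(k))$ the matrix $A$ has corank $r_k$, so $p$ has multiplicity at least $r_k$ there.

Write $p=\prod_jp_j^{a_j}$ with distinct irreducible factors of degrees $n_j$. Let $r_{jk}$ be the multiplicity of $p_j$ at $Q_k$. Bézout's theorem for $p_j$ and $C$ gives

$$
nm=\sum_kr_k\ \le\ \sum_ja_j\sum_kr_{jk}\ \le\ m\sum_ja_jn_j\ \le\ nm .
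$$

Equality holds throughout, so

$$
r_k=\sum_ja_jr_{jk},\qquad \sum_kr_{jk}=mn_j .
\tag{5.1}
$$

The reduced curve $\prod_jp_j=0$ has degree $n'=\sum_jn_j$. Its multiplicities $r_k'=\sum_jr_{jk}$ add up to $mn'$. Intersecting it with a general polar, and using the Cauchy–Schwarz inequality, we get

$$
n'(n'-1)\ \ge\ \sum_kr'_k(r'_k-1)\ \ge\ \frac{(mn')^2}{K}-mn' .
$$

Hence $n'\le(m-1)^2<K$. By (5.1), the vector $(r_1,\dots,r_K)$ lies in the span of fewer than $K$ vectors with entries in $\{0,\dots,(m-1)^2\}$. It therefore lies in one of finitely many linear hyperplanes that depend only on $m$. Let $c$ be their number.

None of these hyperplanes contains the affine hyperplane $\sum_kr_k=nm$. Let $r_1,\dots,r_{K-1}$ range independently over the $c+1$ consecutive integers starting at $\lfloor n/(m-1)\rfloor$, and determine $r_K$ from the sum. A nonzero polynomial of degree at most $c$ cannot vanish on this whole grid. So some choice avoids all the hyperplanes.

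This choice satisfies $|r_k-n/(m-1)|\le K(c+1)$ for every $k$. Since $m\ge3$, it also satisfies $1\le r_k\le n$ when $n$ is large. The corresponding $P$ has no realization. ∎

### 5.2. Singularities

The function $g$ in Theorem 4.1 is analytic on a disk as large as we like, but it may have branch points outside. Transformations that remove such singularities are suggested as a topic in the outlook of [14]. For large $m$, no choice of realization gives a curve that can be parametrized.

**Theorem 5.2 (Genus bound).** *Let $n\ge m\ge3$. There is a proper algebraic subset $Z$ of the space of monic polynomials of degree $nm$ with the following property. Let $P$ be monic of size $n$ and degree $m$, with $\det P\notin Z$. Suppose that $P$ is equivalent, on a disk containing its eigenvalues, to a nonlinearization of a problem of size $(n,m)$. Then the curve $\det B=0$ is irreducible, and its geometric genus is at least*

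$$
\tfrac12\,(m^2-9m+10).
$$

*Proof.* The function $\det A(\lambda,g(\lambda))$ has $nm$ zeros. By Bézout's theorem, the irreducible curve containing the graph of $g$ has degree $m$, so it is the whole curve $\det B=0$. Moreover, these zeros account for all its intersections with $\det A=0$.

We count parameters. The irreducible plane curves $q=0$ of degree $m$ and geometric genus $\gamma$ form a family of dimension at most $3m+\gamma-1$; see [8]. For fixed $q$, the nonzero classes modulo $q$ of polynomials $p$ of degree at most $n$, taken up to scaling, form a space of dimension $nm-\binom{m-1}{2}$.

To each pair without intersections at infinity, assign the monic polynomial whose roots are the $\lambda$-coordinates of the intersections. This algebraic map is invariant under the three-dimensional group of substitutions $\mu\mapsto a\mu+b\lambda+c$.

The stabilizers are finite. Indeed, the curve meets each line $\lambda=\text{const}$ in a finite set, so a connected subgroup preserving the curve fixes it pointwise. Since the curve is not a line, that subgroup is trivial.

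The image of the map therefore has dimension at most

$$
nm+\gamma+3m-4-\binom{m-1}{2}.
$$

This is less than $nm$ when $\gamma<(m^2-9m+10)/2$. Let $Z$ be the union of the Zariski closures of the images for these $\gamma$. ∎

The map $P\mapsto\det P$ is onto the monic polynomials of degree $nm$, so a generic monic $P$ satisfies $\det P\notin Z$. For such a $P$ and $m\ge8$, the genus is positive. Thus $g$ is not rational and must have branch points.

For $m\ge9$, the genus is at least five. By Picard's theorem, every holomorphic map from $\mathbb C$ to a compact Riemann surface of genus at least two is constant. Hence $\det B(\lambda(z),\mu(z))=0$ has no nonconstant solution with $\lambda$ and $\mu$ meromorphic in $\mathbb C$.

## 6. Conclusions and outlook

Up to equivalence on a disk, the correspondence in [14] between quadratic and two-parameter eigenvalue problems extends to every degree, under the multiplicity assumption of Theorem 4.1. The $m+1$ large coefficient matrices are replaced by three large and three small ones. In particular, knowing that an NEP is a nonlinearization of size $(n,m)$ places no restriction on the positions of its $nm$ eigenvalues.

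Three questions remain open. For fixed $m$ and large $n$, the largest geometric multiplicity that can always be realized lies between roughly $n/(2m-3)$ and $n/(m-1)$, and we have not determined it. We have not characterized the assignable distributions with repeated nonzero entries. Finally, Theorem 5.1 concerns one branch, so it does not decide whether every regular pencil of size $nm$ is strictly equivalent to some $\Delta_1-\lambda\Delta_0$.

Our results are existence statements. The construction uses the eigenvalues of $P$ and a small parameter, and it gives no bound on the conditioning of $E$, $F$ or the resulting two-parameter problem. Such bounds would be needed for numerical use.
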